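# Sharp estimates for space-time multigrid preconditioners in the distributed control of parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space-time multigrid preconditioners of Drăgănescu and Hajghassem for the reduced Hessian in the distributed control of the heat equation on a convex polytope. Let $k$ be the time step, $h$ the mesh size and $\beta$ the regularization parameter. We bound the spectral distance between the Hessian and its two-grid preconditioner by a constant times $\ln(1+(k/\sqrt\beta)^p+h^2/\sqrt\beta)$, with no smallness condition. Here $p=1$ for dG(0) and $p=2$ for dG($r$), $r\ge1$, on arbitrary time grids. For Crank–Nicolson $p=3/2$, with a constant depending on the relative variation of the steps. This proves the two conjectures of those authors and improves their dependence on $\beta$. We prove matching lower bounds for linear elements on fine, regularly refined meshes, $\beta\le1$, and, for dG(0) and Crank–Nicolson, uniform steps. For these two schemes with uniform steps we also construct a corrected two-grid preconditioner with $p=2$.

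**Keywords:** multigrid; PDE-constrained optimization; parabolic equations; discontinuous Galerkin time stepping; Crank–Nicolson

## 1. Introduction

This article concerns the preconditioning of the optimal control problem

$$\min_{y,u}\ \frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,dx\,dt+\frac\beta2\int_0^T\!\!\int_\Omega u^2\,dx\,dt \tag{1}$$

subject to

$$\partial_ty-\Delta y=u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0. \tag{2}$$

The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polytope, and $\beta>0$. A forcing term or a nonzero initial value can be absorbed into $y_d$.

One may solve a discretization of (1)–(2) by preconditioning the full optimality system or a Schur complement of it [10, 11, 13]. Alternatively, one eliminates the state and applies conjugate gradients to the reduced Hessian $\mathcal G_{k,h}$, at the price of two parabolic solves per iteration. Multilevel preconditioners for operators of this type were developed for Tikhonov regularization by King [9], Rieder [14], Hanke and Vogel [8], and Drăgănescu and Dupont [6]; an algebraic version is given in [3].

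Drăgănescu and Hajghassem [7] brought this approach to (1)–(2) with a two-grid preconditioner $\mathcal T_{k,h}$ that coarsens in space and time. Their main result, [7, Theorem 3.1], concerns the cG(1)dG(0) method and bounds the spectral distance:

$$d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})\le 2C\beta^{-1}(k+h^2)\qquad\text{if }C(k+h^2)\le\beta/2. \tag{3}$$

On numerical evidence they conjectured the bound $C\beta^{-1}(k^2+h^2)$ for cG(1)dG(1), and the bound $C\beta^{-1}(k^{3/2}+h^2)$ for Crank–Nicolson [7, Conjectures 3.3 and 3.4]. They also asked whether higher degrees in time bring a further gain. To our knowledge these questions have remained open. The obstacle, noted in [7, Remark 1], is that for $L^2$ controls the discrete solution operator is only first-order accurate in time, whatever the degree.

Our contributions are as follows.

1. We prove
$$d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})\le C\ln\big(1+(k/\sqrt\beta)^p+h^2/\sqrt\beta\big),$$
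with $p=1$ for dG(0), $p=2$ for dG($r$), $r\ge1$, and $p=3/2$ for Crank–Nicolson (Theorem 3.1). For dG($r$) the time grid is arbitrary, and $k$ may be replaced by $k/(2r+1)$. For Crank–Nicolson, $C$ depends on the relative variation of the steps, which bisection does not change. Both conjectures follow (Corollary 3.2).
2. We prove the reverse inequality for linear elements on fine, regularly refined meshes and $\beta\le1$, assuming uniform steps for dG(0) and Crank–Nicolson (Theorem 3.3). In this setting, degrees $r\ge2$ improve the constant by a factor of order $r^{-2}$ but do not improve the order.
3. For dG(0) and Crank–Nicolson with uniform steps, we construct a two-grid preconditioner with $p=2$ (Theorem 3.4). For the discretization treated in (3), it doubles the order in $k$.
4. The multigrid W-cycle inherits the bound in item 1 once $k+h^2$ on the coarsest level is a small multiple of $\sqrt\beta$, whereas [7] requires a small multiple of $\beta$. In the setting of item 2 this threshold is correct up to a constant (Theorem 3.13).

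The main idea is to estimate the quadratic form $\|\mathcal Ku\|^2$ directly. Its discretization error is tested against $\mathcal K^*\mathcal Ku$, which has two time derivatives in $L^2$ for every $L^2$ control.

Several ingredients come from earlier work. The scaling $\beta^{-1/2}$ is familiar from the multilevel theory of Tikhonov regularization [8, 9, 14]. The temporal projection and duality technique are standard [12, 16], and the degree-explicit Legendre estimate follows Schötzau and Schwab [15]. The use of a coarse $\theta$-method tuned to the fine propagator is due, in multigrid reduction in time, to Vargas, Falgout, Günther and Schroder [17]. The W-cycle recursion is that of [3, 6].

Section 2 describes the discretizations. Section 3 states and proves the results, Section 4 compares them with the computations reported in [7], and Section 5 concludes.

## 2. Problem description and background

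Let $I=(0,T)$ and $\mathcal U=L^2(\Omega\times I)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm over $I$, $\Omega$ or $\Omega\times I$, and $\mathcal I$ for the identity.

### 2.1. Grids and the time-continuous problem

We use a nested, shape-regular, quasi-uniform family of simplicial meshes of $\Omega$. Let $V^h$ be the continuous piecewise polynomials of degree $s\ge1$, and let $V_0^h=V^h\cap H^1_0(\Omega)$. Denote by $Q_h$ the $L^2$-projection onto $V_0^h$ and by $A_h$ the discrete negative Laplacian on $V_0^h$. Put $E_h=A_h^{-1}Q_h$. The standard $L^2$ error estimate on convex domains [4] gives

$$\|E_h-E_{2h}\|\le C_\Omega h^2. \tag{4}$$

The time grid $0=t_0<\dots<t_M=T$ is obtained by bisecting every interval of an arbitrary coarse grid, which we label $2k$. Put $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, $k=\max_m k_m$, and

$$\nu=k^{-1}\sum_{m=0}^M|k_{m+1}-k_m|,\qquad k_0=k_{M+1}=0.$$

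Bisection preserves $\nu$, and $\nu=2$ for uniform or monotone steps. The $L^2$-projection onto the space $Z_k$ of piecewise constants in time is $P_k$.

For $\lambda>0$, let $y=K^\lambda u$ solve $y'+\lambda y=u$, $y(0)=0$. Then $\|K^\lambda\|\le T$. If $(\lambda_i,\phi_i)$ are orthonormal eigenpairs of $A_h$, the solution operator of (2) after discretization in space only is

$$\mathcal K_hu=\sum_i(K^{\lambda_i}u_i)\,\phi_i,\qquad u_i(t)=(u(t),\phi_i). \tag{5}$$

We often use the following observation. If $Dy+\lambda y=g$ and $(Dy,y)\ge0$, then

$$\|Dy\|^2+\lambda^2\|y\|^2\le\|g\|^2. \tag{6}$$

It applies to $K^\lambda$ with $D=\partial_t$, and to $(K^\lambda)^*$ with $D=-\partial_t$.

**Proposition 2.1.** *Let $y=K^\lambda u$ and $z=(K^\lambda)^*y$. Then*

$$\lambda\|z'\|\le\|u\|,\qquad \|z''\|\le2\|u\|,\qquad \|z'\|_{L^\infty(I)}^2\le6\|y\|\,\|u\|. \tag{7}$$

*If $f\in L^2(I)$ satisfies $|(f,\zeta)|\le a\|\zeta'\|$ for all $\zeta\in H^1(I)$, then*

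$$\|K^\lambda f\|,\ \|(K^\lambda)^*f\|\le a,\qquad \big|\,\|K^\lambda(u+f)\|^2-\|y\|^2\big|\le2|(f,z)|+a^2. \tag{8}$$

*Proof.* By (6), $\|z'\|\le\|y\|$, $\lambda\|y\|\le\|u\|$ and $\|y'\|\le\|u\|$. Since $z''=\lambda z'-y'$, the first two bounds follow. Next, $z'(T)^2=y(T)^2\le2\|y\|\|u\|$ and $z'(t)^2\le z'(T)^2+2\|z'\|\|z''\|$, which gives the third.

The bounds on $K^\lambda f$ and $(K^\lambda)^*f$ follow by duality from (6). The last inequality follows by expanding the square, because $(K^\lambda f,y)=(f,z)$. $\square$

### 2.2. The cG($s$)dG($r$) discretization

Here $X_k$ is the space of discontinuous piecewise polynomials of degree at most $r$ in time, and $\pi_k$ is the $L^2$-projection onto it. We set $\hat k=k/(2r+1)$. Define $D_k:X_k\to X_k$ by

$$(D_ky,\varphi)=\sum_{m=1}^M\int_{I_m}y'\varphi\,dt+\sum_{m=0}^{M-1}\big(y(t_m^+)-y(t_m^-)\big)\varphi(t_m^+),\qquad y(0^-)=0.$$

Integration by parts gives $(D_ky,y)\ge0$. The scalar solution operator is $K_k^\lambda=(D_k+\lambda)^{-1}\pi_k$.

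For $v\in H^1(I)$, define $\Pi v\in X_k$ by requiring, on each $I_m$, that $v-\Pi v$ vanish at the right endpoint and be orthogonal to polynomials of degree less than $r$. Define $\Pi'$ in the same way with left endpoints. Integration by parts shows that, for $\varphi\in X_k$,

$$D_k\Pi y=\pi_ky'\ \text{ if }y(0)=0,\qquad (D_k\varphi,\Pi'z)=-(\varphi,z')\ \text{ if }z(T)=0. \tag{9}$$

**Proposition 2.2.** *The projection $\Pi$, and likewise $\Pi'$, satisfies*

$$\|v-\Pi v\|\le\sqrt2\,\hat k\|v'\|\quad(r\ge0),\qquad \|v-\Pi v\|\le6\hat k^2\|v''\|\quad(r\ge1). \tag{10}$$

*Proof.* Work on $(-1,1)$ with the Legendre polynomials $L_j$, so that $\|L_j\|^2=2/(2j+1)$. For $j\ge1$, the polynomial $\Lambda_j=L_{j+1}-L_{j-1}$ vanishes at $\pm1$ and has derivative $(2j+1)L_j$. Moreover, $\Pi L_{r+1}=L_r$, and $\Pi\Lambda_j=0$ for $j>r$. Hence, if $v'=\sum_j a_jL_j$,

$$v-\Pi v=a_r\frac{L_{r+1}-L_r}{2r+1}+\sum_{j>r}a_j\frac{\Lambda_j}{2j+1}.$$

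Each Legendre polynomial occurs in at most two terms, and $\|\Lambda_j\|^2\le4\|L_j\|^2$. Therefore

$$\|v-\Pi v\|^2\le\frac8{(2r+1)^2}\sum_{j\ge r}a_j^2\|L_j\|^2 .$$

After scaling, $\|v-\Pi v\|$ is at most $\sqrt2\,\hat k$ times the distance from $v'$ to the piecewise polynomials of degree less than $r$. This gives the first bound. For $r\ge1$, the first bound with degree $r-1$ shows that this distance is at most $\sqrt2\,k\|v''\|/(2r-1)\le3\sqrt2\,\hat k\|v''\|$. $\square$

### 2.3. The Crank–Nicolson discretization

We use the Galerkin form of [1], with the control space chosen in [7]. Now $X_k$ is the space of continuous piecewise linear functions, $\pi_k$ is the $L^2$-projection onto it, and $\hat k=k$. For $g\in Z_k$, let $x=N_k^\lambda g\in X_k$ solve

$$x'+\lambda P_kx=g,\qquad x(0)=0.$$

The scalar solution operator is $K_k^\lambda=N_k^\lambda P_k\pi_k$. The Poincaré inequalities on an interval, together with nodal interpolation, give

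$$\|\zeta-P_k\zeta\|\le\tfrac k3\|\zeta'\|,\qquad\|\zeta-\pi_k\zeta\|\le(\tfrac k3)^j\|\zeta^{(j)}\|\quad(j=1,2). \tag{11}$$

**Proposition 2.3.** *For $g\in Z_k$, $x=N_k^\lambda g$ and $y=K^\lambda g$,*

$$\|x'\|\le\|g\|,\qquad\|x-P_kx\|,\ \|x-y\|\le\tfrac k3\|g\|,\qquad\big|\,\|x\|^2-\|y\|^2\big|\le k^2\|g\|^2. \tag{12}$$

*Proof.* Since $(x',P_kx)=x(T)^2/2\ge0$, we have $\|x'\|\le\|g\|$, and (11) bounds $x-P_kx$. Next, $x-y=\lambda K^\lambda(x-P_kx)$ and $\lambda\|K^\lambda\|\le1$. With $z=(K^\lambda)^*y$, (7) and (11) give

$$|(x-y,y)|=\lambda|(x-P_kx,z-P_kz)|\le(k/3)^2\|g\|^2 .$$

Finally, $\|x\|^2-\|y\|^2=2(x-y,y)+\|x-y\|^2$. $\square$

### 2.4. The reduced Hessian

For each scheme the control space is $\mathcal U_{k,h}=X_k\otimes V^h$, with $L^2$-projection $\pi_{k,h}$. The discrete solution operator $\mathcal K_{k,h}$ is given by (5) with $K_k^{\lambda_i}$ in place of $K^{\lambda_i}$. It is defined on all of $\mathcal U$ and satisfies $\mathcal K_{k,h}=\mathcal K_{k,h}\pi_{k,h}$. The reduced Hessian is

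$$\mathcal G_{k,h}=\beta\mathcal I+\mathcal K_{k,h}^*\mathcal K_{k,h}\quad\text{on }\mathcal U_{k,h}.$$

## 3. The multigrid preconditioners

We measure quality by the spectral distance of [6],

$$d_\sigma(\mathcal A,\mathcal B)=\sup_{u\ne0}\Big|\ln\frac{(\mathcal Au,u)}{(\mathcal Bu,u)}\Big|.$$

It is a metric on symmetric positive definite (SPD) operators and is invariant under inversion. The results are expressed through

$$\tau=\frac{\hat k}{\sqrt\beta},\qquad\eta=\frac{h^2}{\sqrt\beta},\qquad p=\begin{cases}1&\text{for dG(0)},\\ 3/2&\text{for Crank–Nicolson},\\ 2&\text{for dG}(r),\ r\ge1.\end{cases}$$

The constants $c,C>0$ never depend on $k,h,\beta,r$ or $\lambda$.

### 3.1. The two-grid preconditioners

The space-time and space-only preconditioners of [7] are the following operators on $\mathcal U_{k,h}$:

$$\mathcal T_{k,h}=\mathcal G_{2k,2h}\pi_{2k,2h}+\beta(\mathcal I-\pi_{2k,2h})=\beta\mathcal I+\mathcal K_{2k,2h}^*\mathcal K_{2k,2h},\qquad \mathcal S_{k,h}=\beta\mathcal I+\mathcal K_{k,2h}^*\mathcal K_{k,2h}.$$

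**Theorem 3.1.** *For all $\beta>0$, $s\ge1$ and all grids as in Section 2.1,*

$$d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})\le C_*\ln(1+\tau^p+\eta). \tag{13}$$

*For dG($r$), the constant $C_*$ depends only on $C_\Omega$, and in addition $d_\sigma(\mathcal G_{k,h},\mathcal S_{k,h})\le2\ln(1+C_\Omega\eta)$. For Crank–Nicolson, $C_*$ depends only on $C_\Omega$ and $\nu$.*

**Corollary 3.2.** *With $C$ depending on $C_*$ and $T$, for all $\beta>0$,*

$$\|\mathcal G_{k,h}-\mathcal T_{k,h}\|\le C(\hat k^p+h^2),\qquad d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})\le C\beta^{-1}(\hat k^p+h^2).$$

*In particular, Conjecture 3.3 of [7] holds on arbitrary time grids. Conjecture 3.4 of [7] holds on uniform time grids, and on every hierarchy obtained by bisection from a fixed initial grid.*

For the lower bounds we need more structure. *Regular refinement* divides a triangle into four through its edge midpoints. It divides a tetrahedron into four corner tetrahedra and four more, obtained by cutting the remaining octahedron along a diagonal.

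**Assumption (L).** We have $s=1$, $\beta\le1$ and $h\le h_0$, where $h_0$ depends only on $\Omega$ and the mesh family. The fine spatial mesh is a regular refinement of the coarse one. For dG(0) and Crank–Nicolson, the time grid is uniform and $M\ge4$.

Under (L), constants may depend on $T$, $\Omega$ and the mesh family.

**Theorem 3.3.** *Assume (L). Let $\mathcal B$ be any SPD operator on $\mathcal U_{k,h}$ that equals $\beta\mathcal I$ on the orthogonal complement of $\mathcal U_{2k,2h}$. Then*

$$d_\sigma(\mathcal G_{k,h},\mathcal B)\ge c\ln(1+\tau^p+\eta). \tag{14}$$

*Moreover, $d_\sigma(\mathcal G_{k,h},\mathcal S_{k,h})\ge c\ln(1+\eta)$.*

Thus (13) is sharp in $k,h,\beta$ and $r$ simultaneously. Since $\mathcal B$ is arbitrary on $\mathcal U_{2k,2h}$, a higher order requires a different coarse space, and we now construct one.

Consider dG(0) or Crank–Nicolson on a uniform grid with $M\ge4$. Put $\epsilon=k/2$ for dG(0) and $\epsilon=0$ for Crank–Nicolson. For $\kappa\in\{k,2k\}$ and $H\in\{h,2h\}$, define $\mathcal F_{\kappa,H}g=y$ by

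$$x'+A_Hy=P_\kappa Q_Hg,\qquad y=P_\kappa x+\epsilon x',\qquad x(0)=0, \tag{15}$$

where $x$ is $V_0^H$-valued, continuous, and piecewise linear on the grid of step $\kappa$. This is the $\theta$-method with $\theta=\frac12+\epsilon/\kappa$. For dG(0) it has $\theta=1$ on the fine grid and $\theta=3/4$ on the coarse grid.

Define a restriction $R:Z_k\to Z_{2k}$ through its $L^2$-adjoint. A coarse function with values $c_1,\dots,c_{M/2}$ is mapped by $R^*$ to the function with values $c_j-\sigma_j/4$ and $c_j+\sigma_j/4$ on the left and right halves of the $j$th coarse interval. Here $\sigma_j=c_{j+1}-c_j$ for $j<M/2$, and $\sigma_{M/2}=\sigma_{M/2-1}$. The *corrected preconditioner* on $\mathcal U_{k,h}$ is

$$\widehat{\mathcal T}_{k,h}=\beta\mathcal I+\widehat{\mathcal K}^*\widehat{\mathcal K},\qquad\widehat{\mathcal K}=\mathcal F_{2k,2h}RP_k\pi_{k,h}.$$

Its inverse is

$$\widehat{\mathcal T}_{k,h}^{-1}=\beta^{-1}\big(\mathcal I-\widehat{\mathcal K}^*(\beta\mathcal I+\widehat{\mathcal K}\widehat{\mathcal K}^*)^{-1}\widehat{\mathcal K}\big).$$

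The inner SPD system is posed on $Z_{2k}\otimes V_0^{2h}$, and applying its operator requires parabolic solves on the coarse grid only.

**Theorem 3.4.** *For dG(0) and Crank–Nicolson on a uniform time grid with $M\ge4$, and for all $\beta>0$ and $s\ge1$,*

$$d_\sigma(\mathcal G_{k,h},\widehat{\mathcal T}_{k,h})\le C\ln(1+\tau^2+\eta), \tag{16}$$

*where $C$ depends only on $C_\Omega$.*

*Conversely, assume (L), and let $X'\subset X_k$ be any subspace of dimension at most $M/2+1$. Every SPD operator $\mathcal B$ on $\mathcal U_{k,h}$ that equals $\beta\mathcal I$ on the orthogonal complement of $X'\otimes V^{2h}$ satisfies $d_\sigma(\mathcal G_{k,h},\mathcal B)\ge c\ln(1+\tau^2+\eta)$. This class contains $\widehat{\mathcal T}_{k,h}$.*

### 3.2. Two-grid analysis: upper bounds

For bounded operators $K,K'$ on the same Hilbert space, write

$$\rho(K,K')=d_\sigma(\beta\mathcal I+K^*K,\ \beta\mathcal I+K'^*K').$$

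This quantity obeys the triangle inequality. The fine and coarse solution operators vanish on $\mathcal U_{k,h}^\perp$. Hence $d_\sigma(\mathcal G_{k,h},\mathcal T_{k,h})=\rho(\mathcal K_{k,h},\mathcal K_{2k,2h})$, and similarly for the other preconditioners. We use freely that $\ln(1+ax)\le a\ln(1+x)$ for $a\ge1$ and $x\ge0$.

#### 3.2.1. Perturbations and coarsening in space

**Lemma 3.5.** *(a) $\rho(K,K')\le2\ln(1+\|K-K'\|/\sqrt\beta)$.*

*(b) If $\big|\|Ku\|^2-\|K'u\|^2\big|\le a\|u\|^2$ for all $u$, then $\rho(K,K')\le\ln(1+a/\beta)$.*

*Proof.* Put $n=(\beta\|u\|^2+\|Ku\|^2)^{1/2}$, and define $n'$ likewise with $K'$. Then $n,n'\ge\sqrt\beta\|u\|$. Part (a) follows from $|n-n'|\le\|K-K'\|\|u\|$, and part (b) from $|n^2-n'^2|\le a\|u\|^2$. $\square$

**Lemma 3.6.** *Let $X\subset L^2(I)$ be a closed subspace with projection $\pi_X$. Let $D$ be a linear operator in $X$ with $(Dy,y)\ge0$ on its domain, such that $D+\lambda$ is onto for every $\lambda>0$. Then*

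$$\|(D+A_h)^{-1}\pi_XQ_h-(D+A_{2h})^{-1}\pi_XQ_{2h}\|\le C_\Omega h^2 .$$

*Proof.* We may take $u=\pi_Xu$. For $H=h,2h$, the function $y_H=(D+A_H)^{-1}Q_Hu$ satisfies $E_HDy_H+y_H=E_Hu$. Hence $e=y_h-y_{2h}$ satisfies

$$E_hDe+e=(E_h-E_{2h})(u-Dy_{2h}).$$

We have the orthogonal decomposition $u-Dy_{2h}=(\mathcal I-Q_{2h})u+A_{2h}y_{2h}$. By (6), its norm is at most $\|u\|$. Also $(E_hDe,e)=\sum_i\lambda_i^{-1}(De_i,e_i)\ge0$. Test with $e$ and apply (4). $\square$

#### 3.2.2. Coarsening in time

**Proposition 3.7.** *For dG($r$) and every $\lambda>0$, we have $\|K^\lambda-K_k^\lambda\|\le2\sqrt2\,\hat k$. If $r\ge1$, then also*

$$\big|\,\|K^\lambda u\|^2-\|K_k^\lambda u\|^2\big|\le32\hat k^2\|u\|^2\qquad\text{for all }u\in L^2(I). \tag{17}$$

*Proof.* Let $y=K^\lambda u$, $y_k=K_k^\lambda u$ and $e=y-y_k$. By (9),

$$(D_k+\lambda)(\Pi y-y_k)=\lambda\pi_k(\Pi y-y).$$

Thus (6) gives $\|\Pi y-y_k\|\le\|\Pi y-y\|$, and (10) yields $\|e\|\le2\sqrt2\,\hat k\|u\|$.

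Now let $z=(K^\lambda)^*y$. Then $(y,y)=(u,z)$, while (9) gives

$$(y_k,y)=(y_k,-z'+\lambda z)=(D_ky_k,\Pi'z)+\lambda(y_k,z)=(u-\lambda y_k,\Pi'z)+\lambda(y_k,z).$$

Subtracting, we obtain

$$(e,y)=(u-\lambda y_k,\ z-\Pi'z).$$

The decomposition $u-\lambda y_k=(\mathcal I-\pi_k)u+D_ky_k$ is orthogonal, so $\|u-\lambda y_k\|\le\|u\|$ by (6). For $r\ge1$, (7) and (10) give $|(e,y)|\le12\hat k^2\|u\|^2$. The identity $\|y\|^2-\|y_k\|^2=2(e,y)-\|e\|^2$ proves (17). $\square$

**Proposition 3.8.** *For Crank–Nicolson and every $\lambda>0$, we have $\|K^\lambda-K_k^\lambda\|\le k$. Moreover, with $y=K^\lambda u$ and an absolute constant $C$,*

$$\big|\,\|y\|^2-\|K_k^\lambda u\|^2\big|\le Ck^2\|u\|^2+\sqrt{2\nu}\,k^{3/2}\|u\|^{3/2}\|y\|^{1/2}. \tag{18}$$

*Proof.* Put $v=\pi_ku$ and $g=P_kv$, so that $K_k^\lambda u=N_k^\lambda g$. By (11), the function

$$f=g-u=-(u-\pi_ku)-(v-P_kv)$$

satisfies the hypothesis of (8) with $a=\frac23k\|u\|$. Together with (12), this proves the first assertion. It also shows that the left side of (18) is at most $2|(f,z)|+Ck^2\|u\|^2$, where $z=(K^\lambda)^*y$. By (7) and (11), $|(u-\pi_ku,z)|\le k^2\|u\|^2$. It remains to estimate $(v-P_kv,z)$.

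Write $v_m=v(t_m)$. On $I_m$, the function $v-P_kv$ is the derivative of

$$-\frac{v_m-v_{m-1}}{2k_m}(t-t_{m-1})(t_m-t).$$

Integration by parts and the mean value theorem give points $\xi_m\in\overline{I_m}$ such that

$$(v-P_kv,z)=\frac1{12}\sum_{m=1}^Mk_m^2(v_m-v_{m-1})z'(\xi_m).$$

At either endpoint $t_j$ of $I_m$ we have $|z'(\xi_m)-z'(t_j)|\le k_m^{1/2}\|z''\|_{L^2(I_m)}$. Also,

$$\sum_{m=0}^M(k_m+k_{m+1})v_m^2=\sum_{m=1}^Mk_m(v_{m-1}^2+v_m^2)\le6\|v\|^2. \tag{19}$$

Replace $z'(\xi_m)$ by $z'(t_m)$ where it multiplies $v_m$, and by $z'(t_{m-1})$ where it multiplies $v_{m-1}$. This gives

$$(v-P_kv,z)=\frac1{12}\sum_{m=0}^M(k_m^2-k_{m+1}^2)\,v_m\,z'(t_m)+\mathcal R,\qquad|\mathcal R|\le k^2\|v\|\|z''\|. \tag{20}$$

Finally,

$$\sum_{m=0}^M\frac{(k_m^2-k_{m+1}^2)^2}{k_m+k_{m+1}}\le2k^2\sum_{m=0}^M|k_m-k_{m+1}|=2\nu k^3 .$$

By the Cauchy–Schwarz inequality, (19) and (7), the first term on the right of (20) is at most $\frac12\sqrt{2\nu}\,k^{3/2}\|u\|^{3/2}\|y\|^{1/2}$ in modulus. $\square$

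On a uniform grid only $m=0$ and $m=M$ contribute to the sum in (20). The lost half order therefore comes from the two ends of the time interval.

*Proof of Theorem 3.1.* We first show that

$$\rho(K^\lambda,K_k^\lambda)\le C\ln(1+\tau^p)\quad\text{uniformly in }\lambda. \tag{21}$$

For dG(0), combine Proposition 3.7 with Lemma 3.5(a). For $r\ge1$, combine it with Lemma 3.5(b).

For Crank–Nicolson, note that $\|u\|^{3/2}\|y\|^{1/2}\le\beta^{-3/4}(\beta\|u\|^2+\|y\|^2)$. Hence the right side of (18) is at most $\delta(\beta\|u\|^2+\|y\|^2)$, with $\delta=C\tau^2+\sqrt{2\nu}\,\tau^{3/2}$. If $\delta\le1/2$, then $\rho\le2\delta$, and (21) follows. Otherwise $\tau$ exceeds a positive constant depending only on $\nu$. Lemma 3.5(a) then gives $\rho\le2\ln(1+\tau)\le C\ln(1+\tau^{3/2})$.

By the expansion (5), the bound (21) also holds for $\rho(\mathcal K_h,\mathcal K_{k,h})$. With $2\tau$ in place of $\tau$, it holds for $\rho(\mathcal K_{2h},\mathcal K_{2k,2h})$. Lemma 3.6 with $D=\partial_t$ and Lemma 3.5(a) give $\rho(\mathcal K_h,\mathcal K_{2h})\le2\ln(1+C_\Omega\eta)$. Adding the three estimates proves (13). The bound for $\mathcal S_{k,h}$ follows from the same two lemmas with $D=D_k$. $\square$

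*Proof of Corollary 3.2.* The operator $\mathcal G_{k,h}-\mathcal T_{k,h}$ does not depend on $\beta$, so take $\beta=1$. By Propositions 3.7 and 3.8, the discrete solution operators have norm at most $4T$. Apply $|a-b|\le\max(a,b)\,|\ln(a/b)|$ to the two quadratic forms. Then (13) gives the first estimate, and Lemma 3.5(b) gives the second for every $\beta$. $\square$

#### 3.2.3. The corrected preconditioner

*Proof of (16).* We pass from $\mathcal K_{k,h}$ to $\widehat{\mathcal K}$ in three steps.

*Step 1.* For dG(0), $\mathcal F_{k,h}\pi_{k,h}=\mathcal K_{k,h}$. For Crank–Nicolson, $\mathcal F_{k,h}\pi_{k,h}=P_k\mathcal K_{k,h}$, and (12) gives

$$0\le\|\mathcal K_{k,h}u\|^2-\|P_k\mathcal K_{k,h}u\|^2\le k^2\|u\|^2.$$

In both cases, $\rho(\mathcal K_{k,h},\mathcal F_{k,h}\pi_{k,h})\le\ln(1+\tau^2)$.

*Step 2.* The map $x\mapsto y=P_kx+\epsilon x'$ is a bijection from the continuous piecewise linear functions with $x(0)=0$ onto $Z_k$. Setting $Dy=x'$, we have $(Dy,y)=\frac12x(T)^2+\epsilon\|x'\|^2\ge0$. Lemmas 3.6 and 3.5(a) give

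$$\rho(\mathcal F_{k,h}\pi_{k,h},\mathcal F_{k,2h}\pi_{k,h})\le2\ln(1+C_\Omega\eta).$$

*Step 3.* Let $F_\kappa$ be the scalar version of (15), with $\lambda$ in place of $A_H$. Put $\alpha=(1+\epsilon\lambda)^{-1}\le1$ and $\tilde\lambda=\alpha\lambda$. For $g\in Z_\kappa$, equation (15) reads $x'+\tilde\lambda P_\kappa x=\alpha g$. Therefore

$$F_\kappa g=\alpha^2P_\kappa N_\kappa^{\tilde\lambda}g+\alpha\epsilon g .$$

Using (12) and $\epsilon\le k/2$, we obtain

$$\big|\,\|F_\kappa g\|^2-q(g)\big|\le Ck^2\|g\|^2,\qquad q(g)=\alpha^4\|K^{\tilde\lambda}g\|^2+2\alpha^3\epsilon\,(K^{\tilde\lambda}g,g). \tag{22}$$

The form $q$ is the same for $\kappa=k$ and $\kappa=2k$.

The operator $R^*P_{2k}-P_k$ is uniformly bounded and annihilates affine functions. Its values on a coarse interval depend only on that interval and one neighbor. The Bramble–Hilbert lemma therefore gives, for $g\in Z_k$ and $j=1,2$,

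$$|(Rg-g,\zeta)|=|(g,R^*P_{2k}\zeta-P_k\zeta)|\le Ck^j\|g\|\,\|\zeta^{(j)}\|.$$

Apply (7) and (8) with $u=g$ and $f=Rg-g$, and write $K=K^{\tilde\lambda}$. Since $\|R\|\le C$, we get

$$\big|\,\|KRg\|^2-\|Kg\|^2\big|\le Ck^2\|g\|^2,$$

$$|(KRg,Rg)-(Kg,g)|=|(Kf,Rg)+(g,K^*f)|\le Ck\|g\|^2 .$$

Hence $|q(Rg)-q(g)|\le Ck^2\|g\|^2$. By (22),

$$\big|\|F_{2k}Rg\|^2-\|F_kg\|^2\big|\le Ck^2\|g\|^2$$

uniformly in $\lambda$. Summing over the eigenvectors of $A_{2h}$ and using Lemma 3.5(b), we find $\rho(\mathcal F_{k,2h}\pi_{k,h},\widehat{\mathcal K})\le\ln(1+C\tau^2)$. The three steps together prove (16). $\square$

### 3.3. Two-grid analysis: lower bounds

Assume (L) throughout this section. Write $\mathcal K=\mathcal K_{k,h}$, $\mathcal G=\mathcal G_{k,h}$ and $\|v\|_\beta^2=\beta\|v\|^2+\|\mathcal Kv\|^2$.

Let $(\lambda,\phi)$ be the first eigenpair of $A_h$, with $\|\phi\|=1$. With a suitable choice of sign, it converges in $\mathbb R\times L^2(\Omega)$ to the first Dirichlet eigenpair, whose eigenfunction $\phi_\infty$ is positive [2]. In particular, $c\le\lambda\le C$ for $h\le h_0$. Note that $\mathcal K(f\otimes\phi)=(K_k^\lambda f)\otimes\phi$.

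The following lemma lets us treat space and time separately, so that no cancellation between the two errors needs to be considered.

**Lemma 3.9.** *Let $\mathcal B$ be SPD on $\mathcal U_{k,h}$, and put $\gamma=d_\sigma(\mathcal G,\mathcal B)$. If $\mathcal Bw=\beta w$ and $w\ne0$, then for every nonzero $v\in\mathcal U$,*

$$e^\gamma-1\ge\frac{\|\mathcal Kw\|^2}{\beta\|w\|^2},\qquad e^{2\gamma}-1\ge\frac{|(\mathcal Kw,\mathcal Kv)|}{\sqrt\beta\,\|w\|\,\|v\|_\beta}. \tag{23}$$

*Proof.* The first inequality restates $\|w\|_\beta^2\le e^\gamma\beta\|w\|^2$. For the second, we may replace $v$ by $\pi_{k,h}v$. Since $e^{-\gamma}\mathcal G\le\mathcal B\le e^\gamma\mathcal G$,

$$|(\mathcal Kw,\mathcal Kv)|=|((\mathcal G-\mathcal B)w,v)|\le(e^\gamma-1)\|w\|_\beta\|v\|_\beta\le(e^\gamma-1)e^{\gamma/2}\sqrt\beta\,\|w\|\|v\|_\beta .$$

Finally, $(e^\gamma-1)e^{\gamma/2}\le e^{2\gamma}-1$. $\square$

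#### 3.3.1. Test functions in space

**Lemma 3.10.** *There are nonzero $w,v\in\mathcal U_{k,h}$, with $w\perp X_k\otimes V^{2h}$, such that*

$$|(\mathcal Kw,\mathcal Kv)|\ge ch^2\|w\|\|v\|_\beta,\qquad\|\mathcal Kw\|\ge ch^2\|w\|.$$

*Proof.* Let $\chi$ be the component of $\phi$ orthogonal to $V^{2h}$. We first show that $\|\chi\|\ge ch^2$.

For an interior coarse vertex $x$, define $b_x\in V_0^h$ by its nodal values. It equals $-1$ at $x$. At the midpoints of the coarse edges issuing from $x$, it equals $1/2$ if $d=2$ and $1/6$ if $d=3$. It vanishes at all other fine nodes.

The mean of $b_x$ on a coarse $(d-1)$-face containing $x$ is $-\frac14+\frac12\cdot\frac12=0$ for $d=2$, and $-\frac1{12}+2\cdot\frac14\cdot\frac16=0$ for $d=3$. On all other coarse faces $b_x$ vanishes. Elementwise integration by parts therefore gives $(\nabla b_x,\nabla\psi)=0$ for all $\psi\in V^{2h}$.

On a coarse simplex containing $x$, the mean of $b_x$ is $1/6$ for $d=2$. For $d=3$, each edge midpoint belongs to at least four of the eight children, which have equal volume. The mean is then at least $(-1+3\cdot4/6)/32=1/32$.

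Put $b=\sum_xb_x$. Then $|b|\le1$, and $b$ has nonnegative mean on every coarse simplex. The mean is at least $1/32$ on each simplex with an interior vertex.

Let $\bar\phi\ge0$ be the coarse elementwise mean of $\phi_\infty$. Both $\phi$ and $\bar\phi$ tend to $\phi_\infty$ in $L^2(\Omega)$, so

$$\liminf_{h\to0}(\phi,b)=\liminf_{h\to0}(\bar\phi,b)\ge\frac1{32}\int_\Omega\phi_\infty>0 .$$

For $h\le h_0$, the inverse inequality now yields

$$c\le\lambda(\phi,b)=(\nabla\phi,\nabla b)=(\nabla\chi,\nabla b)\le Ch^{-2}\|\chi\|.$$

Next we show that $\mu=\|K_k^\lambda\|^2\ge c$. Let $y=K_k^\lambda1$. Test its equation with $g=\Pi'(T-t)$ for dG($r$), using (9), and with $g=P_k(T-t)$ for Crank–Nicolson. In each case $0\le g\le T$ and

$$(y,1+\lambda g)=(1,g)\ge T^2/2 .$$

Hence $\|y\|\ge c$, and so $\mu\ge c$.

Let $f\in X_k$ be a unit eigenvector of $(K_k^\lambda)^*K_k^\lambda$ for the eigenvalue $\mu$. Take $v=f\otimes\phi$ and $w=f\otimes\chi$. Then

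$$(\mathcal Kw,\mathcal Kv)=\mu\|\chi\|\|w\|,\qquad\|v\|_\beta\le\sqrt{1+\mu},\qquad\|\mathcal Kv\|=\sqrt\mu .$$

The first assertion follows at once, and the second by the Cauchy–Schwarz inequality. $\square$

#### 3.3.2. Test functions in time

**Lemma 3.11.** *For dG($r$) with $r\ge1$, let $X'=X_{2k}$. For dG(0) and Crank–Nicolson, let $X'\subset X_k$ be any subspace of dimension at most $M/2+1$. Then there is a nonzero $w\in X_k$ with $w\perp X'$ and $\|K_k^\lambda w\|\ge c\hat k\|w\|$.*

*Proof.* We use throughout that $\lambda\le C/\hat k$.

*dG(0).* We have $\|D_k\|\le2/k$, so $\|w\|\le(2/k+\lambda)\|K_k^\lambda w\|$ for every $w\in X_k$. Since $M>M/2+1$, some nonzero $w$ is orthogonal to $X'$.

*Crank–Nicolson.* Consider the functions $w\in X_k$ that vanish at all $t_m$ with $m\equiv3\pmod4$. They form a space of dimension $M+1-\lfloor(M+1)/4\rfloor\ge M/2+2$, so a nonzero one is orthogonal to $X'$.

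Every node is within three steps of a prescribed zero, and $w(t_m)+w(t_{m-1})=2P_kw|_{I_m}$. Hence $\|w\|\le C\|P_kw\|$. With $x=K_k^\lambda w$, the inverse inequality gives $\|P_kw\|=\|x'+\lambda P_kx\|\le Ck^{-1}\|x\|$.

*dG($r$), $r\ge1$.* Let $J$ be a longest coarse interval, so that both of its halves have length $k$. For functions supported in $J$, orthogonality to $X_{2k}$ amounts to $r+1$ linear conditions.

If $r\le13$, take any nonzero $w\in X_k$ supported in $J$ that satisfies these conditions. Then $y=K_k^\lambda w$ vanishes before $J$. By scaling, $\|w\|=\|D_ky+\lambda y\|_{L^2(J)}\le Ck^{-1}\|y\|$.

Let $r\ge14$. On $(-1,1)$, consider $y=\sum_j c_j\Lambda_j$, where $c_j=0$ unless $1\le j\le r-1$ and $j\equiv2,3,4,5\pmod6$. These polynomials vanish at $\pm1$ and form a space of dimension at least $\frac23(r-2)$.

If $j\equiv2,3$, the coefficient of $L_{j-1}$ in $y$ is $-c_j$. If $j\equiv4,5$, the coefficient of $L_{j+1}$ is $c_j$. These Legendre indices are distinct and at most $r$. Hence

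$$\|y'\|^2=2\sum_j(2j+1)c_j^2\le2(2r+1)\sum_jc_j^2\le(2r+1)^2\|y\|^2 .$$

Transplant this space to each half of $J$ and extend by zero. We obtain a space of continuous functions $y\in X_k$, of dimension at least $\frac43(r-2)\ge r+2$, on which $D_ky=y'$ and $\|y'\|\le2\hat k^{-1}\|y\|$. For some nonzero $y$ in it, $w=y'+\lambda y$ satisfies the $r+1$ conditions. Then $K_k^\lambda w=y$ and $\|w\|\le C\hat k^{-1}\|y\|$. $\square$

For scalar functions we write $\|v\|_\beta^2=\beta\|v\|^2+\|K_k^\lambda v\|^2$.

**Lemma 3.12.** *For dG(0) and Crank–Nicolson there is $\tau_*>0$, independent of $k,h,\beta$, with the following property. If $\tau\le\tau_*$, there are nonzero $w\in X_k$ and $v\in L^2(I)$, with $w\perp X_{2k}$, such that*

$$|(K_k^\lambda w,K_k^\lambda v)|\ge c\,\tau^p\sqrt\beta\,\|w\|\|v\|_\beta .$$

*Proof.* Since $\beta\le1$, we have $k\le\tau$.

*dG(0).* Take $w=(-1)^{m-1}$ on $I_m$, and $v=1$. With $\omega=(1+\lambda k)^{-1}$, the values of $K_k^\lambda w$ and $K_k^\lambda v$ on $I_m$ are, respectively,

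$$x_m=\frac k{2+\lambda k}\big((-1)^{m-1}+\omega^m\big),\qquad y_m=k\sum_{i=1}^m\omega^i .$$

We have $\omega^m\ge e^{-\lambda T}$ and $t_me^{-\lambda T}\le y_m\le T$. Since $y_m$ increases, $\sum_m(-1)^{m-1}y_m\ge-T$. Therefore, for $\tau_*$ small enough,

$$k\sum_mx_my_m\ge\frac k{2+\lambda k}\Big(\tfrac12T^2e^{-2\lambda T}-kT\Big)\ge ck .$$

As $\|w\|\|v\|_\beta\le C$, the claim follows with $p=1$.

*Crank–Nicolson.* Let $w$ have the values $0,1,-6,11,-12$ at $t_{M-4},\dots,t_M$ and vanish at earlier nodes. This is the linear boundary spline wavelet; see [5]. Its inner products with the fine hat functions at these nodes are $\frac k6(1,-2,-12,26,-13)$. Hence $w\perp X_{2k}$. Also $\|w\|\le Ck^{1/2}$.

The function $\psi(t)=\int_0^tP_kw$ has nodal values $k(0,\frac12,-2,\frac12,0)$ there, so $\int_I\psi=-k^2$. The function $x=K_k^\lambda w$ is supported in $[T-4k,T]$. By (12), $|x|\le(4k)^{1/2}\|w\|\le Ck$. Since $x(t)-\psi(t)=-\lambda\int_0^tP_kx$, it follows that

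$$\int_Ix=-k^2+O(k^3),\qquad\|x\|\le Ck^{3/2}.$$

Put

$$y(t)=\max\Big\{0,\ 1-\frac{T-t}{T\sqrt\beta}\Big\},\qquad v=y'+\lambda y .$$

Then $K^\lambda v=y$, $\|y\|\le C\beta^{1/4}$ and $\|v\|\le C\beta^{-1/4}$. Proposition 3.8 gives $\|K_k^\lambda v-y\|\le Ck\beta^{-1/4}$. Consequently $\|v\|_\beta\le C\beta^{1/4}$ for $\tau\le1$.

On the support of $x$ we have $|y-1|\le C\tau$. Thus

$$(x,K_k^\lambda v)=\int_Ix+(x,y-1)+(x,K_k^\lambda v-y)=-k^2\big(1+O(\tau^{1/2})\big).$$

For $\tau_*$ small enough, this is at least $k^2/2$ in modulus. Since $\sqrt\beta\,\|w\|\|v\|_\beta\le Ck^{1/2}\beta^{3/4}$, the claim follows with $p=3/2$. $\square$

*Proof of Theorem 3.3 and of the converse in Theorem 3.4.* Let $\gamma=d_\sigma(\mathcal G,\mathcal B)$, with $\mathcal B$ as in either theorem. Lemma 3.10 and (23) give $e^{2\gamma}-1\ge c\eta$. This argument also applies to $\mathcal B=\mathcal S_{k,h}$.

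Lemma 3.11 and (23), applied to $w\otimes\phi$, give $e^{2\gamma}-1\ge c\tau^2$. Together these bounds prove the lower bound in Theorem 3.4, and (14) for $p=2$. The operator $\widehat{\mathcal T}_{k,h}$ belongs to the class in Theorem 3.4 with $X'=\pi_kR^*Z_{2k}$.

Now let $p<2$ and let $\mathcal B$ be as in Theorem 3.3. If $\tau>\tau_*$, then $\tau^2\ge c\tau^p$. If $\tau\le\tau_*$, apply Lemma 3.12 and (23) to $w\otimes\phi$ and $v\otimes\phi$. In both cases $e^{2\gamma}-1\ge c(\tau^p+\eta)$, which implies (14). $\square$

### 3.4. The multigrid preconditioner

Number the levels $j=0,\dots,\ell-1$ from fine to coarse, with $\ell\ge2$. Level $j$ has parameters $(2^jk,2^jh)$, control space $\mathcal U_j$ with projection $\pi^{(j)}$, solution operator $\mathcal K_j$ and Hessian $\mathcal G_j$. Put $\tau_j=2^j\tau$ and $\eta_j=4^j\eta$.

The W-cycle in [7, Algorithm 1] starts from $\mathcal W_{\ell-1}=\mathcal G_{\ell-1}^{-1}$. For $j\le\ell-2$ it sets

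$$\mathcal V_j=\mathcal W_{j+1}\pi^{(j+1)}+\beta^{-1}(\mathcal I-\pi^{(j+1)}),\qquad\mathcal W_j=\begin{cases}2\mathcal V_j-\mathcal V_j\mathcal G_j\mathcal V_j,&j>0,\\ \mathcal V_0,&j=0.\end{cases}$$

**Theorem 3.13.** *Let $\delta_j=C_*(\tau_j^p+\eta_j)$.*

*(a) If $\delta_{\ell-2}\le1/32$, then $\mathcal W_0$ is SPD and $d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\le2\delta_0$. If in addition (L) holds on level $0$, then $d_\sigma(\mathcal W_0,\mathcal G_0^{-1})\ge c\delta_0$.*

*(b) There is a constant $C$ such that $\mathcal W_0$ is not positive definite whenever $\ell\ge3$, (L) holds on level $\ell-2$, and $\tau_{\ell-2}+\eta_{\ell-2}\ge C$.*

*Proof.* (a) We show by downward induction that $\mathcal V_j$ is SPD and that $a_j=d_\sigma(\mathcal V_j,\mathcal G_j^{-1})\le2\delta_j$. For $j=\ell-2$, this is Theorem 3.1.

Suppose it holds on level $j+1$, so that $a_{j+1}\le1/16$. Each eigenvalue $x$ of $\mathcal V_{j+1}\mathcal G_{j+1}$ satisfies $|1-x|\le1.1\,a_{j+1}$. The corresponding eigenvalue of $\mathcal W_{j+1}\mathcal G_{j+1}$ is $1-(1-x)^2$. Thus $\mathcal W_{j+1}$ is SPD and $d_\sigma(\mathcal W_{j+1},\mathcal G_{j+1}^{-1})\le2a_{j+1}^2$.

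The operator $\mathcal V_j$ differs from the inverse two-grid operator only in its block on $\mathcal U_{j+1}$. Theorem 3.1 and the inequalities $\delta_{j+1}\le4\delta_j$, $\delta_{j+1}\le1/32$ give

$$a_j\le\delta_j+8\delta_{j+1}^2\le2\delta_j .$$

For the lower bound, apply Theorem 3.3 to $\mathcal B=\mathcal W_0^{-1}$.

(b) Let $j=\ell-2\ge1$. By Lemmas 3.10 and 3.11, there is a nonzero $w\in\mathcal U_j$ with $w\perp\mathcal U_{j+1}$ and

$$\|\mathcal K_jw\|\ge c(\tau_j+\eta_j)\sqrt\beta\,\|w\| .$$

Since $\mathcal V_jw=\beta^{-1}w$, for $C$ large enough we have

$$(\mathcal W_jw,w)=\beta^{-1}\|w\|^2-\beta^{-2}\|\mathcal K_jw\|^2<0 .$$

For $i<j$, we have $(\mathcal V_iw,w)=(\mathcal W_{i+1}w,w)$. Moreover, $\mathcal W_i\le2\mathcal V_i$ if $i>0$, and $\mathcal W_0=\mathcal V_0$. Hence $(\mathcal W_0w,w)<0$. $\square$

## 4. Comparison with published numerical results

We have not performed new computations, but the results can be compared with those in [7]. In the one-dimensional experiments there, halving $k$ eventually divides the spectral distance by about $1.93$ for dG(0), $3.97$ for dG(1), and $2.89$ for Crank–Nicolson [7, Tables 1, 4 and 6]. The corresponding values of $2^p$ are $2$, $4$ and $2.83$.

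The dependence on $\beta$ is visible in [7, Table 7], which concerns dG(0) with $\beta=10^{-5}$ and $T=2$. The three- and four-level space-time preconditioners need at most eight iterations when the step on level $\ell-2$ is $2/1024$. They need more than fifty when it is $2/512$. These steps correspond to $\tau_{\ell-2}\approx0.62$ and $\tau_{\ell-2}\approx1.24$, which is consistent with Theorem 3.13. The ratio of step to $\beta$, which governs (3), is already about $195$ in the successful case.

## 5. Conclusions and future work

The quality of space-time coarsening is governed by $\hat k/\sqrt\beta$ and $h^2/\sqrt\beta$. Under (L), the exact temporal orders of the preconditioner of [7] are $1$ for dG(0), $3/2$ for Crank–Nicolson, and $2$ for all higher-degree dG methods. On uniform time grids, a change of the coarse problem raises the first two orders to $2$.

Some questions remain. For spatial degrees $s\ge2$ we have only proved upper bounds, and the spatial term may then be improvable when more elliptic regularity is available. The corrected preconditioner has been analyzed only on two levels and for uniform steps. Its multilevel extension and its practical performance are left for future work.
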